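\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\algo}{\mathcal{A}}
\newcommand{\algb}{\mathcal{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\eu}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Attaining the Minimax Error in Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Structured prediction recovers many labels at once from evidence about
single labels and about pairs of labels. In the model of Globerson,
Roughgarden, Sontag and Yildirim, the $N$ vertices of a graph carry binary
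labels, the product of the labels on each edge is observed with noise $p$,
and each label is observed with noise $q$. Their main theorem gives a
polynomial-time algorithm whose expected Hamming error on the 2D grid is
within a constant factor of the optimum when $p$ is small. Later work
obtained constant or logarithmic factors for several other graph families.

We remove these factors. On every planar graph, and for all fixed
$p,q\in(0,\frac12)$ and $\eta>0$, a near-linear-time algorithm has error at
most $1+\eta$ times the optimum. On an arbitrary graph, with no assumption on
degrees, expansion or treewidth, an algorithm running in time polynomial in
$N/\eta$ (for fixed $q$) mislabels in expectation at most $\eta$ more vertices
than the optimal one, provided that $p\le c(1-2q)^2$ for an absolute
constant~$c$. We also show that the optimal error on the grid is $6qp^2N$ to
leading order.
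\end{abstract}

\section{Introduction}\label{sec:intro}

Tasks such as segmenting an image or tagging a sentence call for a large
number of labels that depend on one another. Structured prediction handles
them by combining evidence about individual labels with evidence about pairs.
When performance is measured by Hamming error, the best rule is marginal
inference, which outputs the more likely value of each label under the
posterior. But inference is intractable in the worst case, already for binary
labels on planar graphs~\cite{Bar82}. How much accuracy is lost by insisting
on an efficient algorithm?

Globerson, Roughgarden, Sontag and Yildirim~\cite{GRSY} introduced a
generative model in which this question can be answered. The labels sit on the
$N$ vertices of a known graph, edge observations are wrong with probability
$p$, and node observations are wrong with probability $q<\frac12$. Their main
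theorem says that on a large 2D grid, for $p<1/39$, a polynomial-time
algorithm has error $O(p^2N)$; they also show that every algorithm has error
$\Omega(p^2N)$. Foster, Reichman and Sridharan~\cite{FRS18} extended this to
trees, thin grids, hypergrids and ring lattices, matching lower bounds up to
constant or logarithmic factors.

These results give the order of magnitude of the error, as $p\to0$, for
particular families of graphs. They do not say whether an efficient algorithm
must lose a constant factor, and they say little at moderate noise, even for
the grid. For an arbitrary connected graph, the best guarantee we know of for
an efficient algorithm is $\widetilde O(pN)$~\cite{FRS18}, which can exceed
the optimum by any power of $1/p$.

In this paper we compare efficient algorithms directly with the optimal error
$e^*$ of the given graph. Our first result (Theorem~\ref{thm:planar} and
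Corollary~\ref{cor:planar}) is that on every planar graph, and for all fixed
$p,q\in(0,\frac12)$ and $\eta>0$, error $(1+\eta)e^*$ can be achieved in time
$O(N\log N)$. For the grid, this removes both the constant factor and the
condition $p<1/39$ from the theorem of~\cite{GRSY}. Our second result
(Theorem~\ref{thm:general}) removes all assumptions on the graph. If
$p\le c(1-2q)^2$ for an absolute constant $c$, then error $e^*+\eta$ can be
achieved in time polynomial in $N/\eta$ for each fixed $q$. The loss here is
$\eta$ vertices in total, not $\eta N$. We also estimate $e^*$ itself
(Theorem~\ref{thm:value}); on the grid it is $6qp^2N$ to leading order.

The two algorithms are different. The first cuts the graph into small regions
and performs exact inference in each. We show that even revealing the true
labels on the boundaries of the regions would barely improve its predictions.
The second samples from the posterior with a Markov chain that flips connected
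sets. The main step in its analysis is to show that, on every graph, two
posterior samples disagree only on small connected sets with small boundaries.

\section{Related Work}\label{sec:related}

We describe the closest earlier results and the sources of the techniques that
we use.

{\bf Recovery in the Same Model:} Beyond grids, \cite{GRSY} treats planar
graphs with weak expansion and bounded faces. It also treats expanders and
graphs with a logarithmic minimum cut, without efficient algorithms. The
algorithm of~\cite{FRS18} takes a suitable constant-width tree decomposition
of a spanning subgraph, and has error $\widetilde O(p^{\lceil k/2\rceil}N)$
with high probability when the local minimum cuts of the decomposition are at
least $k$. Heidari et al.~\cite{HIR19} study non-binary labels. Semidefinite
programming~\cite{BH19} and spectral methods~\cite{ZH26} have guarantees under
expansion or spectral gap conditions. Our lower bound (Lemma~\ref{l:lb}) is
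the argument of~\cite{GRSY,FRS18}, in which most of the ground truth is
revealed to the algorithm.

{\bf Optimality of Local Algorithms:} The closest precedent for
Theorem~\ref{thm:planar} is due to El Alaoui and Montanari~\cite{EM21}. They
prove that local algorithms are asymptotically optimal on a broad class of
amenable graphs when a random fraction of the labels is revealed exactly, for
\emph{almost every} value of this fraction. We borrow their idea of charging
the value of the boundary labels to their entropy, which is related to the
area theorems of coding theory~\cite{MMRU09}. That argument integrates over
the amount of side information, so it gives no conclusion at a prescribed
noise level. Our theorem covers fewer graphs, but it holds for every $q$,
uniformly in $p$ and in the planar graph. Yu and Polyanskiy~\cite{YP22} prove
optimality of local algorithms at all noise levels for the two-community block
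model with side information, using a recursion that is specific to trees.

{\bf Random Fields in Two Dimensions:} To pass from almost every $q$ to every
$q$, we adapt the argument of Aizenman and Wehr~\cite{AW90} that random fields
rule out first-order phase transitions in two dimensions. Quantitative
versions for Gaussian fields on lattices appear in~\cite{Cha18,DHP24}.
Shifting the mean of the field and comparing many scales are devices from this
literature. Here they are combined with a martingale structure that comes from
Bayesian inference, which lets us handle two-valued fields on arbitrary planar
graphs.

{\bf Sampling at Low Temperature:} Huang et al.~\cite{HMRW25} combine weak
Poincar\'e inequalities with simulated annealing. Galanis and
\v{S}tefankovi\v{c}~\cite{GS26} derive such inequalities, by canonical
paths~\cite{JS89}, from the smallness of the components on which two
independent samples disagree. They apply this to hard-core, random-cluster and
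ferromagnetic Ising models on random regular graphs. Lemma~\ref{l:poincare}
and the annealing step after it are an instance of their method. What is new
in Section~\ref{sec:general} is the bound on disagreements for posteriors on
arbitrary graphs (Lemma~\ref{l:tail}), and a choice of moves that matches it.
The moves resemble those of Wolff~\cite{Wol89}, and adding edges one at a time
is a familiar device in sampling (e.g.,~\cite{Eft12}). For posterior sampling
on the complete graph with Gaussian noise, see~\cite{BER26,Li26}.

{\bf Percolation and Cut Counting:} Counting connected sets by comparison with
percolation (Lemma~\ref{l:count}) is classical~\cite[Chapter~4]{Gri99}. We
also use the bound on the number of important cuts from parameterized
complexity~\cite{Mar06,CLL09}. These cuts take over the role that filled-in
sets and planar duality play in~\cite{GRSY}.

\section{Preliminaries}\label{sec:prelim}

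Let $G=(V,E)$ be a simple graph with $N$ vertices. For $S\subseteq V$, the
boundary $\delta(S)$ consists of the edges between $S$ and $V\setminus S$. We
call $S$ \emph{connected} if it is nonempty and induces a connected subgraph.
For $\sigma\in\{-1,+1\}^V$, we write $\sigma^S$ for $\sigma$ with the labels
in $S$ negated. Logarithms are natural, and $O_q(\cdot)$ hides constants that
depend only on $q$.

{\bf The Generative Model and Hamming Error:} Let $p,q\in(0,\frac12)$. A
ground truth $Y\in\{-1,+1\}^V$ generates the observations
\[
X_{uv}=Y_uY_vZ_{uv}\quad(uv\in E),\qquad X_v=Y_vZ_v\quad(v\in V),
\]
where the signs $Z$ are independent, $\Prb[Z_{uv}=-1]=p$ and $\Prb[Z_v=-1]=q$.
An edge or node is \emph{bad for} a labeling if its observation contradicts
that labeling. We use the abbreviations
\[
\eps=1-2q,\qquad \rho_p=2\sqrt{p(1-p)},\qquad
\rho_q=2\sqrt{q(1-q)}=\sqrt{1-\eps^2}.
\]
An algorithm $\algo$ is given $G,p,q$ and $X$, and may be randomized.
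Arithmetic operations and biased coin flips have unit cost. As in~\cite{GRSY},
the \emph{error} $e(\algo)$ is the maximum over $Y$ of the expected number of
mislabeled vertices. We let $e^*$ be the smallest error of any algorithm,
efficient or not.

{\bf Marginal Inference:} Any algorithm can be symmetrized: draw uniform signs
$(s_v)_{v\in V}$, run it on the observations $s_us_vX_{uv}$ and $s_vX_v$, and
multiply its output by $s$. On every ground truth, the result has the expected
error that the original algorithm has on a uniformly random ground truth. We
symmetrize all algorithms, and so \emph{from now on $Y$ is uniformly random}.
Let $\mu$ be the posterior of $Y$ given $X$, and let $m_v=\E[Y_v\mid X]$. The
best prediction for $Y_v$ is the sign of $m_v$, so
\[
e^*=\sum_{v\in V}e_v^*,\qquad e_v^*=\tfrac12\left(1-\E|m_v|\right).
\]
Suppose that an algorithm $\algo$ instead predicts the sign of an estimate
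$\widehat m_v$, with ties broken arbitrarily. Given $X$ and the algorithm's
coins, it loses $|m_v|$ at $v$ if its prediction is opposite to the sign of
$m_v$, and nothing otherwise. In the first case
$|m_v|\le|\widehat m_v-m_v|$. Hence
\begin{equation}\label{eq:plugin}
e(\algo)\le e^*+\sum_{v\in V}\E|\widehat m_v-m_v|.
\end{equation}

{\bf An Example:} The path shows why it is natural to compare $p$ with
$\eps^2$. Keep each edge with probability $(1-2p)^2$ and select each vertex
with probability $\eps^2$, independently. The information-percolation
bound~\cite{AB20,PW20}, with node observations viewed as edges to one extra
vertex, says that $\E[m_v^2]$ is at most the probability that kept edges join
$v$ to a selected vertex. On a path this is at most
$\eps^2\sum_{k\in\mathbb Z}(1-2p)^{2|k|}\le\eps^2/p$, so
$e^*\ge\frac N2(1-\eps/\sqrt p)$. Thus $p=O(\eps^2)$ is necessary if every
connected graph is to admit predictions that are appreciably better than
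guessing.

\section{Optimal Recovery in Planar Graphs}\label{sec:planar}

This section treats all planar graphs, including the grid, at all noise
levels.

\subsection{The Algorithm}

An \emph{$r$-division} of a graph is a list of subgraphs, called
\emph{regions}, with at most $r$ vertices each, such that every edge lies in
exactly one region and every vertex in at least one.
Frederickson~\cite{Fre87} showed that there are absolute constants $c_0,r_0$
such that, for $r\ge r_0$, every planar graph with $n$ vertices has an
$r$-division with
\begin{equation}\label{eq:fred}
\sum_R|V(R)|\le(1+c_0/\sqrt r)\,n,
\end{equation}
and that one can be found in time $O(n\log n)$. We write $X_R$ for the
observations on the vertices and edges of a region $R$.

\begin{algorithm}[h]
\caption{$\algo_r(X)$}
\begin{algorithmic}
\STATE Compute an $r$-division of $G$ that satisfies~\eqref{eq:fred}
\FOR{each vertex $v$}
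\STATE Choose a region $R$ containing $v$ and compute
$\widehat m_v=\E[Y_v\mid X_R]$
\ENDFOR
\RETURN the signs of the $\widehat m_v$
\end{algorithmic}
\end{algorithm}

Each $\widehat m_v$ is found by enumerating the labelings of $R$, so the
running time is $O(N\log N)+2^{O(r)}N$.

\subsection{An Upper Bound on the Error}

\begin{theorem}\label{thm:planar}
For every $q\in(0,\frac12)$ and $\eta\in(0,1)$ there is an $r$, with
$\log\log r=O_q(\eta^{-4})$, such that
\[
e(\algo_r)\le e^*+\eta N
\]
for every planar graph and every $p\in(0,\frac12)$.
\end{theorem}

The idea is as follows. Suppose that knowing the labels on the boundary of a
region of size $r$ helps to predict a typical label inside it. Then,
conversely, the node observations inside help to predict the boundary labels.
Making these observations more accurate by $t$ should therefore lower the
logarithmic loss on the boundary by $\Omega(tr)$. But this loss is only
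$O(\sqrt r)$ to begin with, which is a contradiction once $t$ is a large
multiple of $1/\sqrt r$. The work lies in showing that the loss keeps falling
at the same rate for that long.

{\bf Nested Divisions:} Let $A$ be an integer that is sufficiently large in
terms of $q$, and put
\[
J=1+\lceil A^2\eu^{A^2}\rceil,\qquad r_j=A^{4j}\quad(1\le j\le J),\qquad r=r_J.
\]
Let $\R_J$ be the division used by the algorithm. For $j=J-1,\dots,1$, obtain
$\R_j$ by replacing each region of $\R_{j+1}$ with an $r_j$-division of it
that satisfies~\eqref{eq:fred}. Let $B_j$ be the set of vertices that lie in
more than one region of $\R_j$, so that $B_1\supseteq\dots\supseteq B_J$. For
$R\in\R_j$ put $\partial R=V(R)\cap B_j$. A vertex in $k\ge2$ regions
contributes $k\le2(k-1)$ to $\sum_R|\partial R|$, and hence
\begin{equation}\label{eq:boundary}
|B_j|\le\sum_{R\in\R_j}|\partial R|
\le2N\Big(\prod_{i=j}^J\big(1+c_0/\sqrt{r_i}\big)-1\Big)
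\le\frac{8c_0N}{\sqrt{r_j}}.
\end{equation}

Let $I=V\setminus B_1$. A vertex $v\in I$ lies in a unique region $R=R_j(v)$
of $\R_j$, and these regions grow with $j$. Define
\[
\xi^-_{v,j}=\E[Y_v\mid X_R^{-v}],\qquad
\xi_v=\E[Y_v\mid X^{-v}],\qquad
\xi^+_{v,j}=\E[Y_v\mid X_R^{-v},Y_{\partial R}],
\]
where the superscript $-v$ means that the node observation $X_v$ is left out.
No observation outside $R$ involves a vertex of $V(R)\setminus\partial R$.
So, given $Y_{\partial R}$, the labels and observations outside $R$ are
independent of those in $R$, and
$\xi^+_{v,j}=\E[Y_v\mid X^{-v},Y_{B_j}]$. It follows that each term of the
sequence
\[
\xi^-_{v,1},\ \dots,\ \xi^-_{v,J},\ \xi_v,\ \xi^+_{v,J},\ \dots,\ \xi^+_{v,1}
\]
conditions on at least as much as the one before it, so the sequence is a
martingale. We measure the value of the boundary labels by
\[
\Delta_j=\frac1N\sum_{v\in I}\E\big[(\xi^+_{v,j}-\xi^-_{v,j})^2\big].
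\]
Martingale increments are orthogonal. Therefore
$1\ge\Delta_1\ge\dots\ge\Delta_J\ge0$, and
\begin{equation}\label{eq:incr}
\Delta_{j-1}-\Delta_j=\frac1N\sum_{v\in I}
\E\big[(\xi^-_{v,j}-\xi^-_{v,j-1})^2+(\xi^+_{v,j}-\xi^+_{v,j-1})^2\big].
\end{equation}
The first lemma reduces the theorem to a bound on $\Delta_J$.

\begin{lemma}\label{l:reduce}
$e(\algo_r)\le e^*+2|B_1|+q^{-1}N\sqrt{\Delta_J}$.
\end{lemma}

\begin{proof}
Let $v\in I$ and $g(x)=(x+\eps X_v)/(1+\eps X_vx)$. Bayes' rule gives
$m_v=g(\xi_v)$ and $\widehat m_v=g(\xi^-_{v,J})$. On $[-1,1]$ we have
$|g'|\le(1-\eps^2)/(1-\eps)^2\le1/q$. By the martingale property,
$\E[(\xi_v-\xi^-_{v,J})^2]\le\E[(\xi^+_{v,J}-\xi^-_{v,J})^2]$. The
Cauchy--Schwarz inequality now shows that $I$ contributes at most
$q^{-1}N\sqrt{\Delta_J}$ to the sum in~\eqref{eq:plugin}. Each vertex of $B_1$
contributes at most $2$.
\end{proof}

{\bf Bounding the Value of the Boundary:} Let
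$\psi(x)=\frac12\log\frac{1+\eps x}{1-\eps x}$. This function is odd, and its
Lipschitz constant on $[-1,1]$ is $\lambda=\eps/(1-\eps^2)$. For $v\in I$ put
\[
W_{v,j}=\psi(Y_v\xi^+_{v,j})-\psi(Y_v\xi^-_{v,j}).
\]

\begin{lemma}\label{l:gain}
For every $j$, $\sum_{v\in I}\E[W_{v,j}]\ge\eps N\Delta_j$.
\end{lemma}

\begin{proof}
Fix $v$ and drop the subscripts. Since $\psi$ is odd and $\xi^\pm$ is a
conditional expectation of $Y_v$,
\[
\E[\psi(Y_v\xi^\pm)]=\E[Y_v\psi(\xi^\pm)]=\E[\xi^\pm\psi(\xi^\pm)].
\]
The function $x\psi(x)-\eps x^2=\sum_{k\ge1}\eps^{2k+1}x^{2k+2}/(2k+1)$ is
convex on $[-1,1]$. By Jensen's inequality its mean at $\xi^+$ is at least its
mean at $\xi^-$. Thus
$\E[W_{v,j}]\ge\eps\,\E[(\xi^+)^2-(\xi^-)^2]=\eps\,\E[(\xi^+-\xi^-)^2]$.
\end{proof}

We regard all of these random variables as fixed functions of the independent
signs $(Y,Z)$. For $0\le t\le1-\eps$, let $\E_t$ denote expectation when the
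mean of $Z_v$ is raised from $\eps$ to $\eps+t$ for every $v\in I$. Only the
distribution changes. The functions are still those defined by the original
model.

\begin{lemma}\label{l:budget}
For every $j$ and every $t_0\in[0,1-\eps]$,
\[
\int_0^{t_0}\sum_{v\in I}\E_t[W_{v,j}]\,dt\le\frac{8c_0N}{\sqrt{r_j}}.
\]
\end{lemma}

\begin{proof}
Let $F=-\sum_{R\in\R_j}\log\Prb[Y_{\partial R}\mid X_R]$, where each
probability is the posterior probability, in the original model, of the true
labels of $\partial R$. Then $F\ge0$ everywhere. Its mean is a sum of
conditional entropies, so
$\E[F]\le\sum_R|\partial R|\le8c_0N/\sqrt{r_j}$.

For $v\in I$, only the term with $R=R_j(v)$ depends on $Z_v$. By Bayes' rule,
\[
\Prb[Y_{\partial R}\mid X_R]=\Prb[Y_{\partial R}\mid X_R^{-v}]\cdot
\frac{1+\eps Z_vY_v\xi^+_{v,j}}{1+\eps Z_vY_v\xi^-_{v,j}},
\]
and the right side depends on $Z_v$ only where $Z_v$ is displayed. Hence
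$\frac12(F|_{Z_v=1}-F|_{Z_v=-1})=-W_{v,j}$. Differentiating the product
distribution gives $\frac{d}{dt}\E_t[F]=-\sum_{v\in I}\E_t[W_{v,j}]$. The
integral in the lemma therefore equals $\E[F]-\E_{t_0}[F]\le\E[F]$.
\end{proof}

To combine the last two lemmas we must compare $\E_t$ with $\E$. Write
$\|W\|=\E[W^2]^{1/2}$.

\begin{lemma}\label{l:tilt}
Let $W$ be a function of $Y$, of the edge signs $Z_{uv}$, and of at most $n$
of the node signs $Z_u$. If $nt^2/(1-\eps^2)\le x$, then
\[
|\E_t[W]|\le\eu^{x/2}\|W\|\qquad\text{and}\qquad
|\E_t[W]-\E[W]|\le\sqrt{\eu^x-1}\,\|W\|.
\]
\end{lemma}

\begin{proof}
We have $\E_t[W]=\E[W\ell]$, where
$\ell=\prod_u\big(1+tZ_u/(1+\eps Z_u)\big)$ and $u$ ranges over the vertices
of $I$ whose signs $W$ depends on. The factors are independent, with mean $1$
and second moment $1+t^2/(1-\eps^2)$. So $\|\ell\|^2\le\eu^x$ and
$\|\ell-1\|^2\le\eu^x-1$. Both claims follow by Cauchy--Schwarz.
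\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
By the pigeonhole principle, there is a $j\in\{2,\dots,J\}$ with
\[
\Delta_{j-1}-\Delta_j\le1/(J-1)\le A^{-2}\eu^{-A^2}.
\]
Put $t_0=A\sqrt{(1-\eps^2)/r_j}$. Then $t_0\le A^{-3}\le1-\eps$. For
$t\in[0,t_0]$ write
\[
\E_t[W_{v,j}]=\E[W_{v,j-1}]+\big(\E_t[W_{v,j-1}]-\E[W_{v,j-1}]\big)
+\E_t[W_{v,j}-W_{v,j-1}],
\]
and sum each of the three terms over $v\in I$.

By Lemma~\ref{l:gain}, the first sum is at least
$\eps N\Delta_{j-1}\ge\eps N\Delta_J$.

The function $W_{v,j-1}$ is bounded by $2\lambda$ and depends on at most
$r_{j-1}=r_j/A^4$ node signs. By Lemma~\ref{l:tilt} with $x=A^{-2}$, the second
sum has absolute value at most
$2\lambda N\sqrt{\eu^{1/A^2}-1}\le3\lambda N/A$.

The function $W_{v,j}-W_{v,j-1}$ depends on at most $r_j$ node signs.
By~\eqref{eq:incr},
\[
\sum_{v\in I}\|W_{v,j}-W_{v,j-1}\|^2\le2\lambda^2N(\Delta_{j-1}-\Delta_j).
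\]
By Lemma~\ref{l:tilt} with $x=A^2$ and Cauchy--Schwarz, the third sum has
absolute value at most
$\eu^{A^2/2}\lambda N\sqrt{2(\Delta_{j-1}-\Delta_j)}\le2\lambda N/A$.

Thus $\sum_{v\in I}\E_t[W_{v,j}]\ge N(\eps\Delta_J-5\lambda/A)$ throughout
$[0,t_0]$, and Lemma~\ref{l:budget} yields
\[
\eps\Delta_J\le\frac{5\lambda}{A}+\frac{8c_0}{A\sqrt{1-\eps^2}}.
\]
Since $|B_1|\le8c_0N/A^2$ by~\eqref{eq:boundary}, Lemma~\ref{l:reduce} gives
$e(\algo_r)\le e^*+O_q(N/\sqrt A)$. It suffices to take $A=O_q(\eta^{-2})$,
and then $\log\log r=O(A^2)=O_q(\eta^{-4})$.
\end{proof}

\subsection{Lower Bound}\label{sec:lb}

A lower bound on $e^*$ turns Theorem~\ref{thm:planar} into a multiplicative
guarantee. The following definitions and lemma apply to all graphs. For
$S\subseteq V$ let
\begin{equation}\label{eq:w}
w(S)=\frac{\mu(Y^S)}{\mu(Y)}
=\prod_{uv\in\delta(S)}\Big(\frac p{1-p}\Big)^{Z_{uv}}
\prod_{u\in S}\Big(\frac q{1-q}\Big)^{Z_u},
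\end{equation}
and let $\beta(S)=\Prb[w(S)>1]+\frac12\Prb[w(S)=1]$.

\begin{lemma}\label{l:lb}
If $v\in S$, then $e_v^*\ge\beta(S)$. If $v$ has degree $d$, then
$\beta(\{v\})\ge qp^{\lceil d/2\rceil}$.
\end{lemma}

\begin{proof}
Reveal the unordered pair $\{Y,Y^S\}$ to the algorithm. Predicting $Y_v$ then
amounts to choosing a member of the pair, and choosing the more likely one
fails with probability $\beta(S)$. For the second claim, fix
$\lceil d/2\rceil$ edges at $v$. If these edges and $v$ are all bad for $Y$,
then $w(\{v\})>1$.
\end{proof}

\begin{corollary}\label{cor:planar}
For all fixed $p,q\in(0,\frac12)$ and $\eta\in(0,1)$, there is an algorithm
that runs in time $O(N\log N)$ and has error at most $(1+\eta)e^*$ on every
planar graph.
\end{corollary}

\begin{proof}
A planar graph has average degree less than $6$. By Lemma~\ref{l:lb} and
convexity, $e^*\ge\sum_vqp^{(\deg(v)+1)/2}\ge qp^{7/2}N$. Apply
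Theorem~\ref{thm:planar} with $\eta qp^{7/2}$ in place of $\eta$.
\end{proof}

\section{Optimal Recovery in Arbitrary Graphs}\label{sec:general}

A general graph cannot be cut into small regions with small boundaries. We
instead estimate the marginals by sampling from the full posterior.

\subsection{The Algorithm}

Order the edges arbitrarily. For $0\le i\le|E|$, let $G_i$ be the graph on $V$
with the first $i$ edges, and let $\mu_i$ be the posterior given the
observations on $G_i$. Thus $\mu_0$ is a product distribution and
$\mu_{|E|}=\mu$.

The algorithm has parameters $a\in(0,1)$ and $\tau,n\in\mathbb N$. Let $\pi_i$
be the distribution of the following random set: delete each edge of $G_i$
independently with probability $a$, and take the component of a uniformly
random vertex.

\begin{algorithm}[h]
\caption{$\algb(X)$}
\begin{algorithmic}
\FOR{each of $n$ independent runs}
\STATE Draw $\sigma$ from $\mu_0$
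\FOR{$i=1,\dots,|E|$}
\FOR{$\tau$ steps}
\STATE Draw $S$ from $\pi_i$
\STATE Replace $\sigma$ by $\sigma^S$ with probability
$\frac12\min\{1,\mu_i(\sigma^S)/\mu_i(\sigma)\}$
\ENDFOR
\ENDFOR
\ENDFOR
\STATE Let $\widehat m_v$ be the average of the $n$ final values of $\sigma_v$
\RETURN the signs of the $\widehat m_v$
\end{algorithmic}
\end{algorithm}

The normalizing constant cancels in $\mu_i(\sigma^S)/\mu_i(\sigma)$, so each
step takes time $O(N^2)$.

\subsection{An Upper Bound on the Error}

\begin{theorem}\label{thm:general}
There is an absolute constant $c>0$ and an algorithm with the following
property. For every graph, all $p,q\in(0,\frac12)$ with $p\le c(1-2q)^2$, and
every $\eta\in(0,1)$, it has error at most $e^*+\eta$. Its running time on
every input is $(2N/\eta)^{O(\alpha)}$, where
\[
\alpha=\frac{\log(1/p)}{\log(\eps^2/p)}\le1+\log(1/\eps^2).
\]
\end{theorem}

The running time is thus polynomial for each fixed $q$. If in addition
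$p\le\eps^{2+\gamma}$ for a fixed $\gamma>0$, then $\alpha\le1+2/\gamma$, and
the exponent stays bounded as $q\to\frac12$.

{\bf Analysis of the Disagreements:} Let $Y'$ be a sample from $\mu$,
independent of $Y$ given $X$. Then $(Y',X)$ has the same distribution as
$(Y,X)$; this is the Nishimori identity~\cite{Nis01}. In particular, edges and
nodes are bad for $Y'$ independently, with probabilities $p$ and $q$. The
\emph{clusters} of a pair of labelings are the connected components of the set
on which they differ. Let $C_v$ be the cluster of $(Y,Y')$ that contains $v$,
with $C_v=\emptyset$ if $Y_v=Y'_v$. We start with a posterior analogue of the
Flipping Lemma of~\cite{GRSY}.

\begin{lemma}\label{l:flip}
For every connected set $S\ni v$,
$\Prb[C_v=S]\le\E\big[\sqrt{w(S)}\big]=\rho_p^{|\delta(S)|}\rho_q^{|S|}$.
\end{lemma}

\begin{proof}
If $S$ is a cluster of $(Y,\sigma)$, then $\sigma$ equals $Y^S$ on $S$ and on
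all neighbors of $S$. Hence
\begin{equation}\label{eq:flip}
\mu(\sigma)=w(S)\,\mu(\sigma^S).
\end{equation}
The map $\sigma\mapsto\sigma^S$ is injective, so summing over these $\sigma$
gives $\Prb[C_v=S\mid X,Y]\le\min\{1,w(S)\}\le\sqrt{w(S)}$. The factors
in~\eqref{eq:w} are independent, and their square roots have means $\rho_p$
and $\rho_q$.
\end{proof}

\begin{lemma}\label{l:count}
Delete each edge independently with probability $a\in(0,1)$. A connected set
$S\ni v$ is the component of $v$ with probability at least
$a^{|\delta(S)|}(1-a)^{|S|}$. Consequently
\[
\sum_{S\ni v\ \mathrm{connected}}a^{|\delta(S)|}(1-a)^{|S|}\le1.
\]
\end{lemma}

\begin{proof}
It suffices that $\delta(S)$ is deleted and that a fixed spanning tree of $S$
is kept. Only one set can be the component of $v$, which gives the second
claim.
\end{proof}

These two lemmas already control $C_v$ when $\rho_p+\rho_q<1$ (see
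Section~\ref{ss:explicit}). That condition forces $p=O(\eps^4)$, because a
union bound pays separately for many nearly identical sets. To reach
$p\le c\eps^2$ we group these sets together. Put
\[
\theta=2\sqrt p/\eps,\qquad K=\lceil1/(\eps\sqrt p)\rceil,
\]
and choose $c$ so that $p\le c\eps^2$ implies $\theta\le600^{-24}$. We then have
\begin{equation}\label{eq:K}
Kp\le\theta\qquad\text{and}\qquad
\rho_q^K\le\eu^{-K\eps^2/2}\le\eu^{-1/\theta}\le\theta.
\end{equation}

Take a rooted spanning tree of each component of $G$, and repeat the following
while the tree has more than $K$ vertices. Choose a deepest vertex $u$ with at
least $K$ proper descendants. The subtree of each child of $u$ has at most $K$
vertices, so some of these subtrees together have between $K$ and $2K$
vertices. These subtrees, joined to $u$, form a tree that we call a
\emph{block}. Its vertices other than $u$ are its \emph{private} vertices.
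Mark one private vertex, and delete all the private vertices from the spanning
tree.

Different blocks share no edge and no private vertex. In each component of
$G$, at most $K$ vertices are private to no block. Define the \emph{cost} of a
set $S$ by
\[
\kappa(S)=|\delta(S)|+\#\{\text{marked vertices in }S\}.
\]
A block that meets $S$ either contains an edge of $\delta(S)$ or lies inside
$S$, in which case its marked vertex is in $S$. So at most $\kappa(S)$ blocks
meet $S$, and
\begin{equation}\label{eq:size}
|S|\le2K\kappa(S)+K\qquad\text{for every connected }S.
\end{equation}

Fix $v$ and an integer $k\ge1$. A \emph{container} is a set that is maximal
under inclusion among the connected sets that contain $v$ and have cost at
most $k$.

\begin{lemma}\label{l:container}
There are at most $4^k$ containers.
\end{lemma}

\begin{proof}
We use the following theorem (\cite{Mar06,CLL09};
see~\cite[Theorem~8.11]{Cyg15}). Let $v$ and $z$ be distinct vertices of a
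graph. A \emph{cut} is a set $\Gamma$ of edges whose removal separates $v$
from $z$, and $Q(\Gamma)$ is the component of $v$ after this removal. A cut
$\Gamma$ is \emph{important} if it is minimal under inclusion and no cut
$\Gamma'$ with $|\Gamma'|\le|\Gamma|$ has $Q(\Gamma')\supsetneq Q(\Gamma)$.
Then there are at most $4^k$ important cuts of size at most $k$.

Add to $G$ a vertex $z$ adjacent to all marked vertices. The cost of
$S\subseteq V$ is the size of its boundary in the new graph. Let $U$ be a
container and $\Gamma$ its boundary in the new graph, so that $|\Gamma|\le k$
and $Q(\Gamma)=U$. For any cut $\Gamma'$ of size at most $k$, the set
$Q(\Gamma')$ is connected, contains $v$ and has cost at most $k$. It therefore
cannot strictly contain $U$. In particular no proper subset of $\Gamma$ is a
cut, since restoring an edge of $\Gamma$ enlarges the component of $v$. Hence
$\Gamma$ is important, and it determines $U$.
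\end{proof}

The next lemma is the main step. Its bound does not depend on the graph.

\begin{lemma}\label{l:tail}
If $p\le c\eps^2$, then $\Prb[\kappa(C_v)>L]\le\theta^{L/24}$ for every vertex
$v$ and every real $L\ge0$.
\end{lemma}

\begin{proof}
Write $C=C_v$. Fix an integer $k\ge1$, a container $U$, and a spanning tree
$T$ of $G[U]$. The set $U$ has at most $k$ marked vertices, and $T$ has at most
$3Kk$ edges by~\eqref{eq:size}. We bound the probability that $\kappa(C)=k$
and $C\subseteq U$ by covering this event with three cases. Note that each
node of $C$ and each edge of $\delta(C)$ is bad for exactly one of $Y$ and
$Y'$.

\emph{Case 1: $|\delta(C)|\le k/3$.} Then $C$ contains at least $2k/3$ marked
vertices. At most $k/3$ of their blocks contain an edge of $\delta(C)$, so at
least $k/3$ of these blocks lie inside $C$. Call a block \emph{misleading} for
a labeling if at least half of its private vertices are bad for that labeling.
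A block inside $C$ is misleading for $Y$ or for $Y'$. So for one of the two
labelings, at least $k/6$ of the at most $k$ blocks marked in $U$ are
misleading. For either labeling, blocks are misleading independently. By
Markov's inequality applied to $\prod_u(q/(1-q))^{Z_u/2}$, with $u$ ranging
over its private vertices, a block is misleading with probability at most
$\rho_q^K\le\theta$. This case therefore has probability at most
$2\cdot2^k\theta^{k/6}$.

\emph{Case 2: $|\delta(C)\cap T|\ge k/6$.} Then at least $k/12$ edges of $T$
are bad for one of the two labelings. For either labeling the number $D$ of bad
edges in $T$ is binomial, and
$\E[\theta^{-D}]\le(1+p/\theta)^{3Kk}\le\eu^{3k}$ by~\eqref{eq:K}. By Markov's
inequality, this case has probability at most $2\eu^{3k}\theta^{k/12}$.

\emph{Case 3: $|\delta(C)|>k/3$ and $|\delta(C)\cap T|<k/6$.} A set $S$ with
$v\in S\subseteq U$ is determined by $\delta(S)\cap T$: a vertex of $U$ is in
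$S$ exactly when its tree path to $v$ uses an even number of these edges. So
the number of possible values of $C$ in this case is at most
\[
\sum_{\Gamma\subseteq T}K^{k/6-|\Gamma|}\le K^{k/6}(1+1/K)^{3Kk}
\le\eu^{3k}K^{k/6}.
\]
By Lemma~\ref{l:flip}, each has probability at most
$\rho_p^{k/3}\le(4p)^{k/6}$. By~\eqref{eq:K}, this case has probability at most
$\eu^{3k}(4\theta)^{k/6}$.

The three bounds are at most $\theta^{k/12}$ times $4^k$, $41^k$ and $26^k$,
respectively. If $\kappa(C)=k$, then $C$ lies in some container. By
Lemma~\ref{l:container} and the choice of $c$,
\[
\Prb[\kappa(C)=k]\le4^k\cdot71^k\,\theta^{k/12}\le2^{-k}\theta^{k/24}.
\]
Summing over the integers $k>L$ proves the lemma.
\end{proof}

{\bf Analysis of the Markov Chain:} We now follow the method
of~\cite{GS26,HMRW25}. Fix $X$ and $i$, and let $P_i$ be the transition matrix
of one step of $\algb$ in stage $i$. The distribution $\pi_i$ does not depend
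on $\sigma$, so $P_i$ is reversible with respect to $\mu_i$. The chain stays
put with probability at least $\frac12$, so its eigenvalues lie in $[0,1]$.
Its Dirichlet form is
\[
\Dir_i(f)=\langle f,f-P_if\rangle_{\mu_i}
=\frac14\sum_{\omega,S}\pi_i(S)\min\{\mu_i(\omega),\mu_i(\omega^S)\}
\big(f(\omega)-f(\omega^S)\big)^2.
\]
Given a threshold $\pi_*>0$, call a pair of labelings \emph{close} if each of
its clusters $S$ in $G_i$ has $\pi_i(S)\ge\pi_*$. Let $z_i=z_i(X)$ be the
probability that two independent samples from $\mu_i$ are not close.

\begin{lemma}\label{l:poincare}
Every nonnegative function $f$ on $\{-1,+1\}^V$ satisfies
\[
\Var_{\mu_i}(f)\le\frac{2N}{\pi_*}\,\Dir_i(f)+z_i\|f\|_\infty^2.
\]
\end{lemma}

\begin{proof}
We have $\Var_{\mu_i}(f)=\frac12\sum_{\sigma,\sigma'}
\mu_i(\sigma)\mu_i(\sigma')(f(\sigma)-f(\sigma'))^2$. Pairs that are not close
contribute at most $z_i\|f\|_\infty^2$.

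For a close pair, list the clusters $S_1,\dots,S_h$ in order of their first
vertices, for a fixed order on $V$. Let $\sigma^{(j)}$ and $\sigma'^{(j)}$ be
$\sigma$ and $\sigma'$ with $S_1,\dots,S_j$ negated. Then
$\sigma^{(h)}=\sigma'$ and $h\le N$, so
\[
(f(\sigma)-f(\sigma'))^2\le
N\sum_{j=1}^h\big(f(\sigma^{(j-1)})-f(\sigma^{(j)})\big)^2.
\]
Negating a cluster in both labelings exchanges their values on the cluster,
and they agree on its outside neighbors. Every likelihood factor that involves
the cluster is therefore exchanged between the two labelings. Thus
$\mu_i(\sigma^{(j)})\mu_i(\sigma'^{(j)})=\mu_i(\sigma)\mu_i(\sigma')$ for all
$j$.

Fix $\omega$ and $S$, and consider the triples $(\sigma,\sigma',j)$ with
$\sigma^{(j-1)}=\omega$ and $S_j=S$. Such a triple is determined by
$\sigma'^{(j-1)}$, because $(\omega,\sigma'^{(j-1)})$ has the same clusters as
$(\sigma,\sigma')$. So the total weight $\mu_i(\sigma)\mu_i(\sigma')$ of these
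triples is at most $\mu_i(\omega)$. The triple is also determined by
$\sigma'^{(j)}$, so the total weight is at most $\mu_i(\omega^S)$ as well.
Only sets with $\pi_i(S)\ge\pi_*$ occur. Hence close pairs contribute at most
$\frac N2\cdot\frac4{\pi_*}\Dir_i(f)$.
\end{proof}

\begin{lemma}\label{l:anneal}
Let $\zeta=(p\eta/(4N^3))^2$, and suppose that $\E[z_i]\le\zeta$ for every
$i$. With $\tau=\lceil N/(\pi_*\zeta)\rceil$ and $n=\lceil(2N/\eta)^2\rceil$,
we have $e(\algb)\le e^*+\eta$.
\end{lemma}

\begin{proof}
Fix $X$ and let $f=\mu_{i-1}/\mu_i$. The $i$-th edge multiplies the likelihood
by $p$ or $1-p$, so $0\le f\le1/p$. By reversibility, $P_i^\tau f$ is the
density of $\mu_{i-1}P_i^\tau$ with respect to $\mu_i$, and it also takes
values in $[0,1/p]$. Since $(1-x)x^{2\tau}\le1/(2\tau)$ on $[0,1]$, expanding
$f$ in eigenfunctions gives $\Dir_i(P_i^\tau f)\le1/(2\tau p^2)$. By
Lemma~\ref{l:poincare},
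\[
d_{\mathrm{TV}}(\mu_{i-1}P_i^\tau,\mu_i)
\le\tfrac12\sqrt{\Var_{\mu_i}(P_i^\tau f)}\le\frac{\sqrt{\zeta+z_i}}{2p}.
\]
By Jensen's inequality, the mean of the right side over $X$ is at most
$\sqrt\zeta/p=\eta/(4N^3)$.

Let $\nu$ be the distribution, given $X$, of the final labeling of one run.
Markov steps do not increase total variation distance, so the errors of the at
most $N^2$ stages add, and $\E[d_{\mathrm{TV}}(\nu,\mu)]\le\eta/(4N)$. Given
$X$, the estimate $\widehat m_v$ has variance at most $1/n$ and bias at most
$2d_{\mathrm{TV}}(\nu,\mu)$. Thus
$\E|\widehat m_v-m_v|\le n^{-1/2}+\eta/(2N)\le\eta/N$, and~\eqref{eq:plugin}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
First suppose that $p\le\eta/N^3$. We use the algorithm that is optimal for
noiseless edges: in each component, propagate the edge observations along a
spanning tree, and choose the global sign by a majority vote of the nodes. Some
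edge is bad with probability at most $pN^2/2$. So the error of every algorithm
changes by at most $\eta/2$ between the noiseless model and ours, and this
algorithm has error at most $e^*+\eta$.

Now suppose that $p>\eta/N^3$. Run $\algb$ with $\zeta,\tau,n$ as in
Lemma~\ref{l:anneal} and with
\[
a=\frac1{K+1},\qquad L=\frac{24\log(N/\zeta)}{\log(1/\theta)},\qquad
\pi_*=\frac{p^L}{3N}.
\]
Define blocks and costs in $G_i$, and let $S$ be connected in $G_i$ with
$\kappa(S)\le L$. By Lemma~\ref{l:count}, \eqref{eq:size} and
$(1-a)^K\ge1/\eu$,
\[
\pi_i(S)\ge N^{-1}(K+1)^{-L}\eu^{-2L-1}\ge\pi_*,
\]
where the last step uses $\eu^2(K+1)p\le2\eu^2\theta\le1$. Given the
observations on $G_i$, the ground truth and a sample from $\mu_i$ are two
independent samples from $\mu_i$. Lemma~\ref{l:tail} for $G_i$ and a union
bound over $v$ therefore give $\E[z_i]\le N\theta^{L/24}=\zeta$. By
Lemma~\ref{l:anneal}, the error is at most $e^*+\eta$.

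The running time is polynomial in $N$, $1/\eta$, $1/\zeta$ and $p^{-L}$. We
have $1/\zeta\le16N^{12}/\eta^4$. Also
$\log(1/\theta)\ge\frac14\log(\eps^2/p)$, so
$p^{-L}\le(N/\zeta)^{96\alpha}$. Finally,
$\alpha=1+\log(1/\eps^2)/\log(\eps^2/p)$ lies between $1$ and
$1+\log(1/\eps^2)$.
\end{proof}

\section{Extensions}\label{sec:ext}

Lemmas~\ref{l:flip} and~\ref{l:count} have two further consequences: a version
of Theorem~\ref{thm:general} with a numerically reasonable noise condition
(Section~\ref{ss:explicit}), and estimates of the error that our algorithms
attain (Section~\ref{ss:value}).

\subsection{An Explicit Range of Noise}\label{ss:explicit}

The constant $c$ in our proof is tiny. The following condition is more
restrictive as $q\to\frac12$, but it covers, for example, $q=0.1$ and
$p=0.04$.

\begin{theorem}
Fix $p,q\in(0,\frac12)$ with $\rho_p+\rho_q<1$. For every graph and every
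$\eta\in(0,1)$, error $e^*+\eta$ can be achieved in time polynomial in
$N/\eta$.
\end{theorem}

\begin{proof}
Choose $s\in(0,1)$ with $\rho_p^s+\rho_q^s=1$, and run $\algb$ with
$a=\rho_p^s$. For a connected set $S$ of $G_i$, let
$\phi(S)=\rho_p^{|\delta(S)|}\rho_q^{|S|}$. Lemma~\ref{l:count} gives
$\pi_i(S)\ge\phi(S)^s/N$ and $\sum_{S\ni v}\phi(S)^s\le1$. Put
$\phi_*=(\zeta/N)^{1/(1-s)}$, with $\zeta$ as in Lemma~\ref{l:anneal}. By
Lemma~\ref{l:flip}, the probability that $v$ lies in a cluster $S$ with
$\phi(S)<\phi_*$ is at most $\phi_*^{1-s}\sum_{S\ni v}\phi(S)^s\le\zeta/N$. So
Lemma~\ref{l:anneal} applies with $\pi_*=\phi_*^s/N$.
\end{proof}

\subsection{The Value of the Optimal Error}\label{ss:value}

Let $\beta_v$ be the maximum of $\beta(S)$ over connected sets $S\ni v$.
Part~(c) below says that, for small $p$, the lower bound of Lemma~\ref{l:lb} is
tight up to logarithmic factors on every graph of bounded degree.

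\begin{theorem}\label{thm:value}
Let $b=1-\sqrt{\rho_q}$, and suppose that $p<q$ and $\rho_p\le b$.
\begin{itemize}
\item[(a)] On the $\sqrt N\times\sqrt N$ grid,
$e^*=6qp^2N+O_q(p^3N+\sqrt N)$.
\item[(b)] On every $k$-edge-connected graph,
$e^*\le\big((\rho_p/b)^k+\rho_q^N\big)N$.
\item[(c)] On every graph, a vertex $v$ of degree $d$ satisfies
$\beta_v\le e_v^*\le O_{q,d}\big(\beta_v\log^d(1/p)\big)$.
\end{itemize}
The upper bounds also hold for the MAP estimator, which outputs a maximizer
of $\mu$.
\end{theorem}

\begin{proof}
All sums below are over connected sets $S\ni v$. If a maximizer $\sigma$ of
$\mu$ mislabels $v$, then the cluster $S$ of $(Y,\sigma)$ containing $v$ has
$w(S)\ge1$ by~\eqref{eq:flip}. So the MAP error at $v$, and hence $e_v^*$, is
at most $\sum_S\Prb[w(S)\ge1]$. By Markov's inequality,
\[
\Prb[w(S)\ge1]\le\rho_p^{|\delta(S)|}\rho_q^{|S|}
=b^{|\delta(S)|}(1-b)^{|S|}\cdot(\rho_p/b)^{|\delta(S)|}\rho_q^{|S|/2}.
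\]
Lemma~\ref{l:count} then gives, for all $k,n\ge0$,
\begin{equation}\label{eq:tail}
\sum_{S:\ |\delta(S)|\ge k,\ |S|\ge n}\Prb[w(S)\ge1]\le(\rho_p/b)^k\rho_q^{n/2}.
\end{equation}

For (a), let $v$ be at distance $n\ge1$ from the perimeter. Since $p<q$, the
ratio $w(\{v\})$ never equals $1$. It exceeds $1$ exactly when at least three
edges at $v$ are bad, or when two are bad and $v$ is bad. Thus
\[
\Prb[w(\{v\})\ge1]=\beta(\{v\})=6qp^2(1-p)^2+4p^3(1-p)+p^4=6qp^2+O(p^3).
\]
A set that avoids the perimeter has at least two boundary edges in each row
and each column that it meets. If it is not $\{v\}$, it therefore has
$|\delta(S)|\ge6$. A set that touches the perimeter has $|S|\ge n$. By
Lemma~\ref{l:lb} and~\eqref{eq:tail},
\[
\beta(\{v\})\le e_v^*\le\beta(\{v\})+(\rho_p/b)^6+\rho_q^{n/2}.
\]
There are at most $4\sqrt N$ vertices at each distance $n\ge0$, so summing over
$v$ proves~(a).

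For (b), every $S\ne V$ has $|\delta(S)|\ge k$, so~\eqref{eq:tail} applies to
these sets. The set $V$ contributes at most $\rho_q^N$.

For (c), Lemma~\ref{l:lb} gives $e_v^*\ge\beta_v\ge qp^{(d+1)/2}$. Choose an
integer $n=O_{q,d}(\log(1/p))$ with $\rho_q^{n/2}\le p^{(d+1)/2}$.
By~\eqref{eq:tail}, the sets with $|\delta(S)|\ge d+1$ or $|S|\ge n$ contribute
$O_{q,d}(p^{(d+1)/2})=O_{q,d}(\beta_v)$. By Lemma~\ref{l:count} with
$a=1/(n+1)$, there are at most $\eu(n+1)^d$ other sets. Each contributes at
most $2\beta_v$.
\end{proof}

For example, fix $q$ and an even $k$, and let $G$ be $k$-regular and
$k$-edge-connected. For small $p$ and large $N$, part~(b) and Lemma~\ref{l:lb}
give $e^*=\Theta(p^{k/2}N)$, and Theorem~\ref{thm:general} attains this error
in polynomial time. The expander bound of~\cite{GRSY} is $O(pN)$, for an
algorithm that is not efficient.

\section{Discussion}

In the model of~\cite{GRSY}, efficiency costs essentially no accuracy in two
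regimes: planar graphs at any noise, and arbitrary graphs at low edge noise.
These are asymptotic statements. The region size in Theorem~\ref{thm:planar}
and the exponent in Theorem~\ref{thm:general} are far too large for practice.
Our algorithms also need to know $p$ and $q$, which the two-stage algorithm
of~\cite{GRSY} does not, and we make no claim about the semi-random adversaries
considered there.

The main open question is whether the two theorems have a common
generalization to all graphs and all noise levels. We do not prove hardness in
any regime. A natural first case is the three-dimensional grid at moderate
noise, where a region of size $r$ has a boundary of order $r^{2/3}$, too large
for the argument of Section~\ref{sec:planar}. It would also be useful to know
whether regions of size polynomial in $1/\eta$ suffice for planar graphs.

\end{document}
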